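# Optimal stable policies for constrained average-cost control of affine contractions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider average-cost Markov decision problems with $m$ constraints and a free initial distribution, in which each of finitely many actions moves the state by an invertible affine contraction of $\mathbb R^n$. We assume either that the linear parts generate a virtually solvable group and the costs are real-analytic on $\mathbb R^n$, or that the linear parts have algebraic entries and the costs are polynomials. Every feasible problem of this kind has an optimal stable policy that randomizes at no more than $m$ states and is a convex combination of at most $m+1$ deterministic policies. This conclusion fails for $C^\infty$ costs, and in general models it does not follow from nonatomic transitions.

**Keywords** Markov decision processes · Constraints · Stable measures · Entropy

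**Mathematics Subject Classification** 90C40 · 37A35

## 1 Introduction

The subject of this paper is the amount of randomization needed to run a constrained system optimally in steady state. A stationary policy that has an invariant probability measure is called stable. Under standard compactness and continuity conditions, the average-cost problem with a free initial distribution has an optimal stable policy (Hernández-Lerma et al. 2003). That policy may randomize everywhere.

For finite and countable models with suitable recurrence, $m$ constraints call for at most $m$ randomizations (Ross 1989; Borkar 1994; Altman 1999). In Borel spaces, finite mixtures of deterministic policies are known to suffice for discounted and absorbing models (Piunovskiy and Zhang 2024; Dufour and Prieto-Rumeau 2025). One deterministic policy suffices for atomless uniformly absorbing models with bounded costs (Feinberg and Piunovskiy 2019).

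For the average cost, González-Hernández and Villarreal (2009, Theorem 2) stated that a nonatomic transition kernel yields an optimal stable policy combining $m+1$ deterministic ones. Our last example shows that their hypotheses do not imply this. We prove their conclusion in a different setting, suggested by the system $x_{t+1}=\alpha x_t+(1-\alpha)a_t$ of their examples. Our models are finite families of invertible affine contractions, with either virtually solvable linear parts and analytic costs, or algebraic linear parts and polynomial costs (Theorem 2). The dimension is arbitrary, the images may overlap, and no recurrence or genericity condition is imposed.

The main step is Theorem 1: in these models, any finite list of stationary averages is reproduced by actions of zero entropy. The closest results belong to ergodic optimization. Answering a question of Jenkinson (2006, Problem 3.12), Gao and Shen (2022) proved that the optimizing measures of an analytic function over an analytic expanding circle map have zero entropy, unless the function is cohomologous to a constant. Bochi and Rams (2016) obtained zero entropy for dominated, nonoverlapping families of $2\times2$ matrices. Both arguments use the order structure of a one-dimensional state space. Contreras (2016) allows any dimension, but treats generic Lipschitz functions.

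Our proof uses the exchange inequality of Aubry–Mather theory, as the first two of these papers do. Like Gao and Shen, we compare the analytic relative costs of different futures. We also borrow the link between dimension and conditional entropy (Ledrappier and Young 1985), separation by heights (as in Hochman 2014), ball growing (Awerbuch 1985), perturbation along cycles (see Hestir and Williams 1995), and the fact that amenable forests have few ends (Adams 1990). We prove the forms that we need.

Section 2 describes the model. Section 3 states the control problem and the theorems, and proves them through a series of lemmas. Section 4 gives two applications and two counterexamples. We do not know whether the restrictions on the linear parts can be removed.

## 2 Preliminaries

Except in the last example, the action space $\mathbb A$ is finite.

**Definition 1** An *affine model* consists of:

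(a) invertible maps $T_ax=L_ax+b_a$ of $\mathbb R^n$, for $a\in\mathbb A$, with $|L_a|\le\theta<1$ for some norm on $\mathbb R^n$;

(b) a nonempty compact state space $\mathbb X\subset\mathbb R^n$ with $T_a\mathbb X\subset\mathbb X$ for all $a$;

(c) continuous cost functions $c,d_1,\dots,d_m$ on $\mathbb R^n\times\mathbb A$.

Every action is admissible, and the transition kernel is $Q(\cdot|x,a)=\delta_{T_ax}$.

We fix a closed ball $B$ about the origin that contains all points within distance $1$ of $\mathbb X$ and is mapped into itself by every $T_a$. The letter $C$ denotes constants.

**Definition 2** A *control* is a stochastic kernel $\varphi$ on $\mathbb A$ given $\mathbb X$, and $\pi^\varphi$ is the corresponding stationary policy. The control is *$j$-randomized* if $\varphi(\cdot|x)=\sum_{i=1}^j\alpha_i\delta_{f_i(x)}$ for measurable maps $f_i$ and constants $\alpha_i\ge0$. It is *deterministic* if this holds with $j=1$.

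We shall need stable measures on several spaces.

**Definition 3** Let $\gamma_a$, for $a\in\mathbb A$, be continuous maps of a compact metric space $Y$ into itself. We regard $(y,a)$ as an *edge* from $y$ to $\gamma_ay$.

(a) A finite signed measure $\mu$ on $Y\times\mathbb A$ is *balanced* if $\int[f(\gamma_ay)-f(y)]\,d\mu=0$ for every continuous $f$. A *stable measure* is a balanced probability measure. Its marginal on $Y$ is $\hat\mu$. We write $\mathcal C(\mu)$ for the space of balanced signed measures with bounded density with respect to $\mu$.

(b) A *path* is a stationary process $(y_t,a_t)_{t\in\mathbb Z}$ with $y_{t+1}=\gamma_{a_t}y_t$. Its *measure* is the law of $(y_0,a_0)$.

The measure of a path is stable. Conversely, every stable $\mu=\hat\mu\otimes\varphi$ is the measure of a Markov path, whose law depends measurably on $\mu$. When $Y=\mathbb X$ and $\gamma_a=T_a$, we call such a $\varphi$ a *stable control*.

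Put $a_{[s,t)}=(a_s,\dots,a_{t-1})$ and $T_{[s,t)}=T_{a_{t-1}}\cdots T_{a_s}$. The paths in $\mathbb X$ correspond to the stationary action processes through
$$x_t=\lim_{s\to-\infty}T_{[s,t)}0. \tag{1}$$

**Entropy** Let $\mathcal P_t=\sigma(a_s:s<t)$ and $\mathcal F_t=\sigma(a_s:s\ge t)$. Measurability is understood modulo null sets. The *entropy* of a path is that of its actions,
$$h=H(a_0|\mathcal P_0)=H(a_{-1}|\mathcal F_0).$$
The entropy of a mixture of paths is the average of their entropies. With $I$ denoting mutual information,
$$I(a_{[0,N)};\mathcal P_0)=I(a_{[-N,0)};\mathcal F_0)=H(a_{[0,N)})-Nh=o(N). \tag{2}$$

In the next lemma all objects may depend on $N$, and $N\to\infty$, possibly along a subsequence. "With high probability" means with probability tending to one.

**Lemma 1**

(a) *Suppose that $I(y;\zeta)=o(N)$ and that, for some measurable relation, $y$ is related to $\zeta$ with high probability. Then there are finite sets $S_N$ with $\log|S_N|=o(N)$ such that, with high probability, $y$ is related to an element of $S_N$.*

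(b) *Let $\mathcal H_t=\mathcal H_0\vee\sigma(a_{[0,t)})$, and suppose that $I(a_{[0,N)};\zeta|\mathcal H_0)=o(N)$. Then there are $k\to\infty$ and $1\le t=o(N)$ such that the conditional laws of $a_{[t,t+k)}$ given $\mathcal H_t$ and given $\mathcal H_t\vee\sigma(\zeta)$ have expected total variation distance $o(1)$.*

*Proof* (a) Let $\rho(y)$ be the probability that $y$ is related to an independent copy of $\zeta$. Consider the event that $y$ is related to $\zeta$ and $\rho(y)\le e^{-K}$. Under the product of the marginals its probability is at most $e^{-K}$. By data processing, its true probability is at most $(I(y;\zeta)+\log2)/K$. Take $K=\sqrt{N(I(y;\zeta)+1)}$. Some realization of $\lceil e^{2K}\rceil$ independent copies of $\zeta$ then serves as $S_N$.

(b) Bound the information by $\varepsilon N$, where $1/N\le\varepsilon\to0$. Consider $\lceil\varepsilon^{2/3}N\rceil$ consecutive blocks of length $k=\lceil\varepsilon^{-1/3}\rceil$, starting at time $1$. By the chain rule, one of them satisfies $I(a_{[t,t+k)};\zeta|\mathcal H_t)\le\varepsilon^{1/3}$. Apply Pinsker's inequality. □

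## 3 Solution of the control problem

The control problem (CP) is to choose a policy $\pi$, possibly randomized and history dependent, and an initial distribution $\nu$ so as to
$$\text{minimize}\quad J(\pi,\nu):=\limsup_{N\to\infty}\frac1N\,\mathrm E^\pi_\nu\sum_{t=0}^{N-1}c(x_t,a_t)$$
subject to $J_i(\pi,\nu)\le k_i$ for $i=1,\dots,m$. Here $J_i$ is defined like $J$, with $d_i$ in place of $c$.

**Hypothesis 1** Some pair $(\pi,\nu)$ satisfies the constraints.

**Hypothesis 2** The model is affine, and one of the following holds.

(a) The group generated by the $L_a$ has a solvable subgroup of finite index, and all cost functions are real-analytic on $\mathbb R^n$.

(b) The entries of the $L_a$ are algebraic numbers, and all cost functions are polynomials in $x$.

Case (a) includes all linear systems $x_{t+1}=Lx_t+b_{a_t}$ with $L$ invertible and of spectral radius less than one. In both cases the translations and the coefficients of the costs are arbitrary real numbers.

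**Theorem 1** *Under Hypothesis 2, for every stable measure $\mu$ there is a path of zero entropy whose measure gives $c,d_1,\dots,d_m$ the same integrals as $\mu$.*

**Theorem 2** *Under Hypotheses 1 and 2, CP has an optimal solution $(\pi^{\varphi^*},\nu^*)$ such that $\mu^*=\nu^*\otimes\varphi^*$ is stable and the following hold.*

(a) *We have $\sum_{x\in\mathbb X}\big(|\operatorname{supp}\varphi^*(\cdot|x)|-1\big)\le m$. In particular, $\varphi^*$ is a stable $(m+1)$-randomized control.*

(b) *The measure $\mu^*$ is a convex combination of at most $m+1$ stable measures of deterministic controls.*

(c) *If the sets $T_a\mathbb X$ are pairwise disjoint, then $\varphi^*$ is deterministic, whatever the value of $m$.*

The proof has two parts. Lemmas 2–4 show that suitable stable measures of dimension zero can be realized with zero entropy. Lemmas 5–8 show that, at an extreme vector of averages, the state can be replaced by a statistic of dimension zero that determines those averages.

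**Thin measures and small sets** In Lemmas 2–4, the $\gamma_a$ are homeomorphisms of a compact metric space $Y$, and $\Gamma$ is the group they generate. Graph components are taken without regard to direction.

**Definition 4** A probability measure on $Y$ is *thin* if there are radii $r_j\to0$ and finite sets $S_j$, with $\log|S_j|=o(\log(1/r_j))$, such that the measure of the $r_j$-neighborhood of $S_j$ tends to one.

A Borel set of edges is *small* if every path whose measure it carries has these two properties:

(S1) $y_0$ is conditionally independent of $\mathcal F_0$ given $\mathcal P_0$, and of $\mathcal P_0$ given $\mathcal F_0$.

(S2) For every $\varepsilon>0$, some Borel set of edges of measure at least $1-\varepsilon$ has only finite components.

**Lemma 2** *If the $\gamma_a$ are bi-Lipschitz, every path with thin marginal satisfies* (S1).

*Proof* Let $N=\lceil\log(1/r_j)\rceil$, and let $\zeta$ be a point of $S_j$ nearest to $y_0$. Apply Lemma 1(b) with $\mathcal H_0=\mathcal P_0$. The point $\tilde y=\gamma_{a_{t-1}}\cdots\gamma_{a_0}\zeta$ is $\mathcal P_t\vee\sigma(\zeta)$-measurable. Hence, for continuous $f$ and a fixed word $w$ of length $l$,
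$$\operatorname{Cov}\big(f(\tilde y),\mathbf 1\{a_{[t,t+l)}=w\}\,\big|\,\mathcal P_t\big)\to0\quad\text{in }L^1.$$
With high probability, $\operatorname{dist}(\tilde y,y_t)\le e^{o(N)}r_j\to0$. We may therefore replace $\tilde y$ by $y_t$. The resulting $L^1$ norm does not depend on $t$, so it is zero. Reversing time gives the other assertion. □

**Lemma 3** *A stable measure $\mu$ satisfies* (S2) *in each of these cases:*

(a) *$\Gamma$ is virtually solvable.*

(b) *$Y$ is a real projective space, the $\gamma_a$ are given by matrices with algebraic entries, and $\hat\mu$ is thin.*

*Proof* (a) Enumerate $\Gamma=\{u_1,u_2,\dots\}$, repeating elements if necessary. The measure $\sum_j2^{-j}u_j\hat\mu$ is quasi-invariant. The orbit relation of a nonsingular action of a countable amenable group is, off a null set, an increasing union of Borel equivalence relations with finite classes (Connes et al. 1981). Keep the edges whose endpoints are equivalent for a sufficiently late one.

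(b) We first construct, for each $\varepsilon>0$, a Borel map $\phi:Y\to Y$ with finitely many values such that
$$\phi(\gamma_ay)=\gamma_a\phi(y),\qquad \operatorname{dist}(\phi(y),y)\le\varepsilon,\qquad \operatorname{dist}(\phi(\gamma_ay),\gamma_ay)\le\varepsilon \tag{3}$$
outside a set of edges of measure at most $4\varepsilon$.

Take $r=r_j$ and $S=S_j$ with $j$ large, and put
$$R=\Big\lceil\frac{\log(3|S|)}{\log(1+\varepsilon)}+\sqrt{\log(1/r)}\Big\rceil .$$
Then $R\to\infty$ and $R=o(\log(1/r))$. Discard the edges having an endpoint farther than $r$ from $S$; their measure is at most $\varepsilon$. Move the endpoints of the other edges to nearest points of $S$. This gives a finite labeled graph on $S$, with edges weighted by $\mu$.

Give each vertex the mass $1/|S|$ plus the weight of its incident edges. The total mass is at most $3$. Grow a graph ball about any vertex, stopping as soon as the next layer would multiply its mass by at most $1+\varepsilon$. Its radius is at most $R$. Remove the ball and repeat in the remaining graph. The edges joining different balls have total weight at most $3\varepsilon$.

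Consider one ball, with center $s_*$. For each of its vertices $s$, let $h_s$ be the product of the matrices $\gamma_a^{\pm1}$ along a shortest route from $s_*$ to $s$ in the ball. Then $\operatorname{dist}(h_ss_*,s)\le e^{O(R)}r$. For every edge of the ball from $s$ to $s'$ with label $a$, the matrix $h_{s'}^{-1}\gamma_ah_s$ moves $s_*$ by at most $e^{O(R)}r$.

We claim that these matrices have an exact common fixed point near $s_*$. Choose among them a basis $u_1,\dots,u_l$ of their linear span. The number $l$ is bounded in terms of $\dim Y$. Let $M\ge2$ be an integer Lipschitz constant for all the $\gamma_a^{\pm1}$, and put $\rho=M^{-2R}$. Round a unit vector representing $s_*$ to a vector $v$ with coordinates in $\rho\mathbb Z$, and set
$$\psi=\min\Big\{\sum_i|u_iz\wedge z|^2:\ |z-v|_\infty\le\rho\Big\}.$$
Evaluation at that unit vector gives $\psi\le e^{O(R)}r^2$.

By the Tarski–Seidenberg theorem, the graph of $\psi$ as a function of $(u_1,\dots,u_l,v,\rho)$ is defined by sign conditions on finitely many fixed integer polynomials. At our parameter value, $\psi$ is a root of one of them that does not vanish identically in the last variable. Otherwise the graph would contain a vertical interval.

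The coefficients of this one-variable polynomial lie in a fixed number field. Their conjugates, and a common denominator, are bounded by $e^{O(R)}$. Taking field norms shows that each nonzero coefficient has modulus at least $e^{-O(R)}$. The same then holds for each nonzero root. Since $R=o(\log(1/r))$, we get $\psi=0$ for large $j$.

Thus there is a common fixed point $z$ within $C\rho$ of $s_*$. Put $\phi(y)=h_sz$ when $s$ is the point of $S$ nearest to $y$. Since $\operatorname{dist}(h_sz,s)\le CM^{-R}+e^{O(R)}r\to0$, this proves (3).

Now choose such maps $\phi_1,\phi_2,\dots$ with errors of arbitrarily small sum, and keep only the edges on which all the conditions (3) hold. Let $\mathcal A_i(y)$ be the linear space of matrices that map each of the lines $\phi_1(y),\dots,\phi_i(y)$ into itself. These spaces decrease, so they stabilize. Discarding a further set of edges of small measure, we may assume that they stabilize by a fixed index $i_0$ at every endpoint of a remaining edge.

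Suppose that $y$ and $y'$ are joined by remaining edges and have the same values of $\phi_1,\dots,\phi_{i_0}$. Let $u$ be the product along a route joining them. Then $y'=uy$ and $\phi_i(y')=u\phi_i(y)$, so $u\in\mathcal A_{i_0}(y)$. Hence $u$ fixes every $\phi_i(y)$, and therefore their limit $y$. So $y'=y$. Each component thus injects into the finite range of $(\phi_1,\dots,\phi_{i_0})$. □

*Remark 1* Suppose that $Y$ is a projective space and that the $\gamma_a$ are matrices that either have algebraic entries or generate a virtually solvable group. Then every stable measure with thin marginal is carried by a small set. Indeed, after passing to a subsequence, almost every point belongs to all but finitely many of the neighborhoods in Definition 4. Every probability measure on the set of such points is thin, so Lemmas 2 and 3 apply.

**Lemma 4** *Let $\mu$ be a stable measure carried by a small set.*

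(a) *Suppose that $\dim\mathcal C(\mu)\le l$. Then the atoms of $\mu$ form a finite graph with at most $l-1$ more edges than vertices. The atomless part of $\mu$ is balanced, and every path whose measure is proportional to it has zero entropy.*

(b) *In any case, $\mu$ is the measure of some path of zero entropy.*

*Proof* (a) The two endpoint maps are finite-to-one, so the atomic and atomless parts of $\mu$ are separately balanced. By Poincaré recurrence, every atom lies on a directed cycle of atoms. Finitely supported balanced measures on the atoms belong to $\mathcal C(\mu)$. Hence the graph of atoms is finite and
$$\#\text{edges}-\#\text{vertices}+\#\text{components}\le l.$$

Suppose that the atomless part $\mu'$ is nonzero. Put $\lambda=\sum_j2^{-j}u_j\hat\mu'$, where the $u_j$ enumerate $\Gamma$. This measure is atomless and quasi-invariant. Let $G$ be the set of edges at which $\mu'$ has positive density with respect to the product of $\lambda$ and counting measure.

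Fix a nonempty word in the symbols $\gamma_a^{\pm1}$. Let $F$ be the set of points $y$ from which this word traces a closed walk in $G$ with distinct edges $e_1(y),e_2(y),\dots$. Let $\epsilon_i=\pm1$ record the directions in which these edges are traversed.

If $\lambda(F)>0$, there is $F'\subset F$ of positive measure such that the sets $e_i(F')$ are disjoint and the images of $\lambda|_{F'}$ under the $e_i$ have bounded density with respect to $\mu'$. For each $F''\subset F'$,
$$\sum_i\epsilon_i\,(e_i)_*(\lambda|_{F''})\in\mathcal C(\mu).$$
Disjoint sets $F''$ of positive measure give linearly independent elements, which contradicts $\dim\mathcal C(\mu)<\infty$. So $\lambda(F)=0$. Removing the orbits of these countably many sets $F$, we find that $\mu'$ is carried by a Borel forest, without loops or parallel edges.

By ergodic decomposition, it suffices to exclude an ergodic path with $h>0$ that lies in both this forest and the small set. For such a path, the ergodic theorem shows that the conditional probability of the observed word $a_{[0,N)}$ given $\mathcal P_0$ tends to zero. Taking expectations gives $\mathrm E\sum_w\mathrm P(a_{[0,N)}=w|\mathcal P_0)^2\to0$. By (S1), uniformly over measurable maps $f$,
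$$\mathrm P\big(a_{[0,N)}=f(y_0)\big)\le\mathrm E\max_w\mathrm P(a_{[0,N)}=w|\mathcal P_0)\to0. \tag{4}$$
In the same way, $\mathrm P(a_{[N,2N)}=f(y_{2N}))\to0$ uniformly in $f$.

By (S2), for each $N$ there is a Borel subforest with finite components that contains the first $2N$ edges of the path with probability at least $1/2$. Choose a root in each tree, using a Borel linear order. Consecutive edges of the path are distinct, since there are no loops. So, on this event, the walk $y_0,\dots,y_{2N}$ first approaches the root and then recedes from it.

Either its first $N$ steps all approach the root, and their labels are determined by $y_0$, or its last $N$ steps all recede, and their labels are determined by $y_{2N}$. For large $N$ this contradicts (4) or its reversed form.

(b) By Choquet's theorem, $\mu$ is a mixture of extreme stable measures, almost all carried by the same small set. An extreme stable measure has $\dim\mathcal C=1$, and is either atomic or atomless. By (a), its Markov path is periodic in the first case and has zero entropy in both. Take the corresponding mixture of these paths. □

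**The varieties determined by the future** Fix an ergodic path $(x_t,a_t)$ of the affine model. Let $\eta_t$ be the conditional law of $x_t$ given $\mathcal F_t$, and let $Z_t$ be the smallest real algebraic set that carries $\eta_t$. Thus $x_t\in Z_t$ almost surely.

Give the space $V_d$ of polynomials of degree at most $d$ a Euclidean norm, and let $U_t^d\subset V_d$ consist of those vanishing on $Z_t$. The quantity
$$w_t^d=\min\Big\{\int|f|\,d\eta_t:\ f\in V_d,\ f\perp U^d_t,\ \|f\|=1\Big\}$$
is positive, and its law does not depend on $t$.

**Lemma 5** *Almost surely, $Z_{t+1}=T_{a_t}Z_t$ and $Z_t$ is a connected real-analytic manifold. For each $d$, the space $U^d_t$ has constant dimension and is $\mathcal P_t$-measurable. There are subsets $S_N$ of its Grassmannian, with $\log|S_N|=o(N)$, such that*
$$\operatorname{dist}(U^d_0,S_N)\le\theta^{N/2}\quad\text{with high probability.} \tag{5}$$
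*For every sufficiently large nonrandom $d$, $Z_t$ is the zero set of $U_t^d$.*

*Proof* The space $U^d_{t+1}\circ T_{a_t}$ is $\mathcal F_t$-measurable and vanishes at $x_t$, so it is contained in $U^d_t$. By stationarity the dimensions agree, and so do the spaces. This proves $Z_{t+1}=T_{a_t}Z_t$. By ergodicity, the dimensions are constant, and so is the least degree needed to define $Z_t$.

A nonempty real algebraic set is an analytic manifold outside its singular set, which is a proper algebraic subset (Milnor 1968, §2). The event that $x_0$ is singular in $Z_0$ is invariant. It cannot have probability one, by minimality of $Z_0$, so it is null.

Let $\rho_t>0$ be the supremum of the radii $\rho\le1$ for which $Z_t\cap B(x_t,\rho)$ lies in one component of the regular part of $Z_t$. By recurrence, $\rho_t\not\to0$. On the other hand, $|T_{[0,t)}z-x_t|\to0$ for every $z\in Z_0$. Since $T_{[0,t)}$ is an affine isomorphism from $Z_0$ onto $Z_t$, every such $z$ is regular and lies in the component of $x_0$.

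To prove (5), we drop the index $d$. Take a second, primed, copy of the path, conditionally independent of the first given $a_{[-N,0)}$, and put $\zeta=(a'_s)_{s\ge0}$. By (2),
$$I(\mathcal F_0;\zeta)+I(a_{[-N,0)};\zeta|\mathcal F_0)=I(a_{[-N,0)};\zeta)=o(N). \tag{6}$$
Apply Lemma 1(b) in reversed time, with $\mathcal H_0=\mathcal F_0$, to obtain $t$ and $k$.

Let $\tilde\eta$ be the conditional law of $x_{-t}$ given $\mathcal F_{-t}\vee\sigma(\zeta)$. It is carried by $Z_{-t}$. The $k$ actions preceding time $-t$ determine $x_{-t}$ within $C\theta^k$. Hence
$$\sup_{\|f\|=1}\Big|\int|f|\,d\tilde\eta-\int|f|\,d\eta_{-t}\Big|\to0\quad\text{in probability.}$$
Since $w_{-t}$ is positive and has a fixed law, with high probability
$$\int|f|\,d\tilde\eta\ge N^{-1}\operatorname{dist}(f,U_{-t})\quad\text{for all }f\in V_d.$$

The space $U'_{-t}$ is $\mathcal F_{-t}\vee\sigma(\zeta)$-measurable, and $|x_{-t}-x'_{-t}|\le C\theta^{N-t}$. So the integral on the left is at most $C\theta^{N-t}$ for every unit $f\in U'_{-t}$. The two spaces have equal dimension, whence $\operatorname{dist}(U_{-t},U'_{-t})\le CN\theta^{N-t}$.

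Applying the $t=o(N)$ common actions gives $\operatorname{dist}(U_0,U'_0)\le\theta^{N/2}$ with high probability. By (6), $I(U_0;U'_0)=o(N)$, and Lemma 1(a) gives (5).

Finally, by Lemma 2, $U_0$ is conditionally independent of $\mathcal F_0$ given $\mathcal P_0$. Being $\mathcal F_0$-measurable, it is $\mathcal P_0$-measurable. □

**A statistic that determines the averages** Let $g:\mathbb R^n\times\mathbb A\to\mathbb R^\ell$ be real-analytic in $x$. The *relative cost* of the future actions is
$$p_t(x)=\sum_{s\ge t}\big[g(T_{[t,s)}x,a_s)-g(T_{[t,s)}0,a_s)\big].$$
Every large ball has an invariant complex neighborhood on which $g$ is holomorphic and this series converges geometrically. Hence the set $\mathcal G$ of relative costs of all action sequences consists of analytic functions and is compact in $C^\infty(\mathbb R^n;\mathbb R^\ell)$. The actions $a_{[t,t+k)}$ determine $p_t$ on $B$ within $C\theta^k$. Up to an additive constant,
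$$p_t=g(\cdot,a_t)+p_{t+1}\circ T_{a_t}. \tag{7}$$

Fix $d$ large enough for Lemma 5, and at least $\deg g$ if $g$ is polynomial. Write $U_t=U^d_t$. For a subspace $U$ with zero set $Z$, and for $p\in\mathcal G$, put
$$[U,p]=\Big(U,\ \{(x,x',p(x')-p(x)):x,x'\in Z\}\Big).$$
This records $U$ and the restriction of $p$ to $Z$, modulo constants.

Let $Y$ be the product of the Grassmannian with the space of closed subsets of $\mathbb R^{2n+\ell}$ in the Fell topology. It is compact and metrizable. Let $\gamma_a$ act on the first factor by $U\mapsto U\circ T_a^{-1}$, and on the second through the homeomorphism
$$(x,x',\sigma)\mapsto\big(T_ax,\ T_ax',\ \sigma+g(x,a)-g(x',a)\big). \tag{8}$$
By (7) and Lemma 5, $y_t=[U_t,p_t]$ defines a path in $Y$.

Call $[U,p]$ *admissible* if $Z$ is a connected analytic manifold meeting $\mathbb X$, and $U$ consists of all elements of $V_d$ that vanish on $Z$. The next lemma concerns arbitrary paths of admissible points. For these, $U_t$ denotes the first coordinate and $Z_t$ its zero set, while $x_t$ and $p_t$ are computed from the actions.

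**Lemma 6** *Every path of admissible points satisfies $x_t\in Z_t$ and $y_t=[U_t,p_t]$. Its average $\mathrm Eg(x_0,a_0)$ depends only on the law of $(y_0,a_0)$.*

*Proof* Choose a point $z_t\in Z_t\cap\mathbb X$ by a fixed measurable function of $y_t$. Then $T_{[s,t)}z_s\in Z_t$ converges to $x_t$ as $s\to-\infty$.

Write $y_t=[U_t,q_t]$ with $q_t\in\mathcal G$. By (8), the $q_t$ satisfy (7) on $Z_t$. Iterating this identity and using contraction gives $q_t=p_t$ on $Z_t$, up to a constant.

The process $W_t=p_t(x_t)-p_t(z_t)$ is bounded and stationary, and (7) gives
$$g(x_0,a_0)+W_1-W_0=g(z_0,a_0)+p_1(T_{a_0}z_0)-p_1(z_1).$$
The right side is a function of $(y_0,a_0)$. Take expectations. □

Let $\mathcal V\subset\mathbb R^\ell$ be the compact convex set of the averages of $g$ along paths in $\mathbb X$. We return to the fixed ergodic path.

**Lemma 7** *If $v=\mathrm Eg(x_0,a_0)$ is an extreme point of $\mathcal V$, then $y_0$ is $\mathcal P_0$-measurable.*

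*Proof* Let $\mathcal W$ be the subspace of those $\beta\in\mathbb R^\ell$ for which the restriction of $\beta\cdot p_0$ to $Z_0$, modulo constants, is $\mathcal P_0$-measurable. Suppose that $\mathcal W\ne\mathbb R^\ell$. Since $v$ is extreme, there is a nonzero $\beta\in\mathcal W^\perp$ such that
$$\beta\cdot v'\ge\beta\cdot v\quad\text{for all }v'\in\mathcal V\cap(v+\mathcal W^\perp). \tag{9}$$
We shall show that $\beta\in\mathcal W$, a contradiction.

Let $\bar y_t$ be the statistic constructed from the orthogonal projection of $g$ onto $\mathcal W$. It is both $\mathcal P_t$- and $\mathcal F_t$-measurable. Put $q_t=\beta\cdot p_t$.

*Step 1: exchanging futures.* Let $\omega,\omega'$ be copies of the action sequence, conditionally independent given $\bar y_0$. Put
$$\Delta=q_0(x_0)+q'_0(x'_0)-q_0(x'_0)-q'_0(x_0).$$
We claim that $\Delta\le0$ almost surely.

Define a Markov chain on action sequences as follows. From $\omega_t$, draw a sequence from the conditional law given $\bar y_0(\omega_t)$. If the pair has $\Delta>0$, jump to the new sequence with probability $\varepsilon$; in all other cases stay. Call the result $\tilde\omega_t$. Emit its action at index $0$, denoted $\tilde a_t$, and let $\omega_{t+1}$ be its shift.

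The jump is symmetric, so the original law is invariant. Run the chain in stationarity. Jumps preserve $\bar y_0$, so $(\bar y_0(\tilde\omega_t),\tilde a_t)$ is a path with the same measure as $(\bar y_t,a_t)$. By Lemma 6, the average $v_\varepsilon$ of $g$ under the emitted actions lies in $v+\mathcal W^\perp$.

Write $x_t^-=x_0(\omega_t)$ and $x_t^+=x_0(\tilde\omega_t)$, so that $x^-_{t+1}=T_{\tilde a_t}x^+_t$. Let $\tilde x$, $\tilde T$ and $\tilde q$ be computed from the emitted actions. By (1), the following sum telescopes:
$$g(\tilde x_0,\tilde a_0)-g(x_0^+,\tilde a_0)=\sum_{s\ge0}\big[g(\tilde T_{[-s,0)}x^-_{-s},\tilde a_0)-g(\tilde T_{[-s,0)}x^+_{-s},\tilde a_0)\big].$$
Stationarity then gives
$$\beta\cdot(v_\varepsilon-v)=\mathrm E\big[\tilde q_0(x_0^-)-\tilde q_0(x_0^+)\big].$$

The integrand vanishes unless there is a jump at time $0$. Given that jump, another one occurs within $k$ steps with probability at most $k\varepsilon$. If none occurs, $\tilde q_0$ is within $C\theta^k$ of $q_0(\tilde\omega_0)$ on $B$. Therefore, using symmetry for the second equality,
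$$\beta\cdot(v_\varepsilon-v)=\varepsilon\,\mathrm E\big[\mathbf 1\{\Delta>0\}\,(q'_0(x_0)-q'_0(x'_0))\big]+o(\varepsilon)=-\tfrac\varepsilon2\,\mathrm E\Delta^++o(\varepsilon).$$
Together with (9), this proves the claim.

By continuity, any two points $(z,q)$ and $(z',q')$ in the support of the conditional law of $(x_0,q_0)$ given $\bar y_0$ satisfy
$$(q-q')(z)\le(q-q')(z'). \tag{10}$$

*Step 2: two futures with one past.* Now take two copies conditionally independent given $\mathcal P_0$. They share $x_t$, $Z_t$ and $\bar y_t$ for $t\le0$. Put
$$u=q_0-q'_0-(q_0-q'_0)(x_0),\qquad u_s=u\circ T_{[-s,0)}.$$
By (7), $u_s$ equals $q_{-s}-q'_{-s}$ up to a constant, and $u_s(x_{-s})=0$.

Both $q_{-s}$ and $\bar y_{-s}$ are $\mathcal F_{-s}$-measurable. So, for $\eta_{-s}$-almost every $z$, the pair $(z,q_{-s})$ belongs to the support associated with $\bar y_{-s}$. The pair $(x_{-s},q'_{-s})$ belongs to the same support. Applying (10), and then interchanging the copies, we obtain
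$$u_s\le0\quad\eta_{-s}\text{-a.e.},\qquad u_s\ge0\quad\eta'_{-s}\text{-a.e.} \tag{11}$$

Suppose that $u|_{Z_0}$ is nonzero with positive probability. Since $Z_0$ is a connected analytic manifold, there are an integer $j$ and an event $F$ of positive probability on which $u|_{Z_0}$ vanishes at $x_0$ to order at most $j$.

Let $\Lambda\ge2$ bound all the $|L_a^{-1}|$. The set $T_{[-s,0)}B$ contains $B(x_0,\Lambda^{-s})$. So on $F$,
$$\sup_{Z_{-s}\cap B}|u_s|\ge\kappa\Lambda^{-sj}$$
for all large $s$, with a random $\kappa>0$.

Choose $d'$ with $\theta^{d'+1}<\Lambda^{-j}$. Let $f_s$ be the Taylor polynomial of $u$ at $x_0$ of degree $d'$, composed with $T_{[-s,0)}$. Put $\delta_s=\operatorname{dist}(f_s,U^{d'}_{-s})$. We have
$$\sup_B|u_s-f_s|\le C\theta^{s(d'+1)},\qquad \sup_{Z_{-s}\cap B}|f_s|\le C\delta_s.$$
Hence, on $F$, $\delta_s>0$ for large $s$ and $\sup_B|u_s-f_s|=o(\delta_s)$.

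Let $\tau_s$ be the norm of $\eta'_{-s}-\eta_{-s}$ as a functional on $V_{d'}$. This functional vanishes on $U^{d'}_{-s}$. By (11), on $F$,
$$w^{d'}_{-s}\delta_s\le\int|f_s|\,d\eta_{-s}\le\int f_s\,d(\eta'_{-s}-\eta_{-s})+o(\delta_s)\le(\tau_s+o(1))\,\delta_s. \tag{12}$$

By stationarity and martingale convergence, each moment of $\eta_{-s}$ differs from its conditional expectation given $a_{[-s,0)}$ by a term tending to zero in $L^1$. The copies share this word, so $\tau_s\to0$ in probability. But $w^{d'}_{-s}$ is positive and has a fixed law, which contradicts (12).

Thus $u=0$ on $Z_0$ almost surely. The two conditionally independent copies of $q_0|_{Z_0}$ agree modulo constants, so $\beta\in\mathcal W$. □

**Lemma 8** *Suppose that $y_0$ is $\mathcal P_0$-measurable. Assume either that the $L_a$ generate a virtually solvable group, or that $g$ is polynomial and the coefficients of $g$ and of the $T_a$ are algebraic. Then the law of $(y_0,a_0)$ is carried by a small set.*

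*Proof* Say that $y$ is *$N$-close* to $(U',p')$ if $y=[U,p]$ for some $p\in\mathcal G$, with
$$\operatorname{dist}(U,U')\le\theta^{N/2},\qquad\sup_B|p-p'|\le\theta^{N/2}.$$
By (5), $y_0$ is with high probability $N$-close to a pair determined by a point of $S_N$ and by $a_{[0,N)}$. As $y_0$ is $\mathcal P_0$-measurable, (2) shows that its mutual information with that pair is $o(N)$. Lemma 1(a) gives sets $S'_N$ of pairs, with $\log|S'_N|=o(N)$, such that $y_0$ is $N$-close to one of them with high probability.

Restrict $N$ to a subsequence along which the failure probabilities are summable. The law of $y_0$ is then carried by a Borel set $Y_0$ of admissible points, each $N$-close to an element of $S'_N$ for all large $N$. We show that $Y_0\times\mathbb A$ is small. From now on, $(y_t,a_t)$ is any path in this set.

*Property* (S2). The maps (8) generate an extension, with abelian kernel, of the group generated by the $T_a$. That group is in turn an extension, with abelian kernel, of the group generated by the $L_a$. So in the virtually solvable case Lemma 3(a) applies.

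In the algebraic case, identify an admissible $[U,p]$ with the pair of subspaces
$$U,\qquad U+\operatorname{span}\{1,\ \sigma_1+p^1(x),\dots,\sigma_\ell+p^\ell(x)\}$$
of $V_d\oplus\operatorname{span}\{\sigma_1,\dots,\sigma_\ell\}$. By (7), $\gamma_a^{-1}$ corresponds to the substitution $(x,\sigma)\mapsto(T_ax,\sigma+g(x,a))$, whose matrix has algebraic entries.

The pair of subspaces is a Lipschitz function of $(U,p)$. Here the constant $1$ stays away from $U$, because $Z$ meets $\mathbb X$. The law of the pair is therefore thin. Apply Lemma 3(b) after the Plücker and Segre embeddings.

*Property* (S1). Lemma 2 gives (S1) for $U_0$. By Lemma 6, $y_0$ is $\sigma(U_0)\vee\mathcal F_0$-measurable. It remains to prove that $y_0$ is also measurable for $\mathcal H_0=\sigma(U_0)\vee\mathcal P_0$.

We use the following fact. Given a connected analytic submanifold $Z$, a point $x\in Z$ and $\varepsilon>0$, there is $K$ such that, for all $u\in\mathcal G-\mathcal G$ and $0<\rho\le1/2$,
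$$\operatorname{osc}(u;Z\cap B(x,\rho))\le\rho^K\ \Longrightarrow\ \operatorname{osc}(u;Z\cap B)\le\varepsilon. \tag{13}$$
Otherwise, compactness gives counterexamples with $K\to\infty$, $u_K\to u$ in $C^\infty$ and $\rho_K\to\rho$, where $u$ is analytic and not constant on $Z$. If $\rho>0$, then $u|_Z$ is constant near $x$, which is impossible. If $\rho=0$, choose a nonzero derivative of $u|_Z$ at $x$, of order $j\ge1$ in a chart. Taylor's formula bounds the oscillation of $u_K$ on $Z\cap B(x,\rho_K)$ below by a fixed positive multiple of $\rho_K^j$. This is again a contradiction.

Choose $\zeta\in S'_N$, as a function of $y_0$, so that $y_0$ is $N$-close to $\zeta$ with high probability. Take $t$ and $k$ from Lemma 1(b), noting that $\mathcal H_t=\sigma(U_t)\vee\mathcal P_t$. Consider two copies of the path, conditionally independent given $\mathcal H_t\vee\sigma(\zeta)$.

With high probability, $p_0-p'_0$ has oscillation at most $4\theta^{N/2}$ on $Z_0\cap B$. By (7), the same bound holds for $p_t-p'_t$ on $Z_t\cap B(x_t,\Lambda^{-t})$, with $\Lambda$ as in Lemma 7. Now $1\le t=o(N)$, and $(Z_t,x_t)$ has a fixed law. Hence (13) gives
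$$\operatorname{osc}(p_t-p'_t;Z_t\cap B)\to0\quad\text{in probability.} \tag{14}$$

The next $k$ actions determine $p_t$ on $B$ within $C\theta^k$. By the choice of $t$ and $k$, (14) therefore holds also for copies conditionally independent given $\mathcal H_t$ alone. For those copies the law of the oscillation does not depend on $t$, so the oscillation is zero. By analyticity, $p_0-p'_0$ is constant on $Z_0$. Thus $y_0$ is $\mathcal H_0$-measurable. □

*End of the proof of Theorem 1* In case (a), take $g=(c,d_1,\dots,d_m)$.

In case (b), we first make all the data algebraic. Introduce vectors $\xi^{a',i}\in\mathbb R^n$, for $a'\in\mathbb A$ and $1\le i\le n$, on which action $a$ operates by
$$\xi^{a',i}\mapsto L_a\xi^{a',i}+\mathbf 1\{a=a'\}e_i,$$
where $e_i$ is the $i$th coordinate vector. By (1), $x_t=\sum_{a',i}(b_{a'})_i\,\xi_t^{a',i}$ along every path. The costs are thus linear combinations of finitely many products of a monomial in $\xi$ with the indicator of an action. Work in this new affine model, on an invariant ball, and let $g$ list those products.

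In either case, let $v$ be an extreme point of $\mathcal V$. By ergodic decomposition it is attained by an ergodic path. By Lemmas 7, 8 and 4(b), the law of $(y_0,a_0)$ is also the measure of a path of zero entropy. By Lemma 6, the actions of that path give the average $v$.

Every point of $\mathcal V$ is a finite convex combination of extreme points, and a mixture of paths of zero entropy has zero entropy. □

*End of the proof of Theorem 2* For a feasible pair $(\pi,\nu)$, any limit point of the mean occupation measures is stable, satisfies the constraints, and has cost at most $J(\pi,\nu)$. Conversely, the integrals of a stable $\hat\mu\otimes\varphi$ are the average costs of $(\pi^\varphi,\hat\mu)$. So CP amounts to minimizing $\int c\,d\mu$ over the nonempty compact convex set $\mathcal M$ of feasible stable measures.

By Theorem 1, some minimizer $\mu$ is the measure of a path of zero entropy. The word $a_{[-N,0)}$ has entropy $o(N)$ and determines $x_0$ within $C\theta^N$. By Lemma 1(a), $\hat\mu$ is thin.

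Embed $\mathbb X$ in a projective space by $x\mapsto[x:b:1]$, where $b=(b_a)_{a\in\mathbb A}$. Regarding the entries of $b$ as coordinates, $T_a$ is induced by the linear map $(x,b,\tau)\mapsto(L_ax+b_a,b,\tau)$. These maps generate a virtually solvable group in case (a), and have algebraic entries in case (b). By Remark 1, $\mu$ is carried by a small set.

Apply Choquet's theorem to $\mu$ in $\mathcal M$. It yields an extreme point $\mu^*$ of $\mathcal M$ that is optimal and is carried by the same small set. We have $\dim\mathcal C(\mu^*)\le m+1$. Otherwise some nonzero $\chi\in\mathcal C(\mu^*)$ would annihilate $1,d_1,\dots,d_m$, and $\mu^*\pm\varepsilon\chi$ would lie in $\mathcal M$ for small $\varepsilon$.

By Lemma 4(a), the Markov path of the normalized atomless part of $\mu^*$, if there is one, has zero entropy. By (1) and the Markov property, it satisfies
$$H(a_0|x_0)=H(a_0|\mathcal P_0)=0.$$
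So $\varphi^*$ can be chosen deterministic away from the finitely many atoms of $\nu^*=\hat\mu^*$. The edge count in Lemma 4(a) gives the inequality in (a).

At each state where $\varphi^*$ randomizes, divide $[0,1)$ into intervals whose lengths are the positive action probabilities. There are at most $m$ division points in all. Together they cut $[0,1)$ into at most $m+1$ intervals, each of which selects one action at every state. Hence $\varphi^*$ is $(m+1)$-randomized.

The probability measures in $\mathcal C(\mu^*)$ form a compact face of the set of stable measures, of dimension at most $m$. Its extreme points have $\dim\mathcal C=1$, so the preceding argument shows that their controls are deterministic. Carathéodory's theorem gives (b).

Finally, if the sets $T_a\mathbb X$ are disjoint, at most one edge enters each state. The graph of atoms then has no more edges than vertices, which gives (c). □

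*Remark 2* The number $m+1$ cannot be lowered. Take $\mathbb X=\{0\}$, $\mathbb A=\{0,\dots,m\}$, $T_ax=x/2$ and $c=\mathbf 1\{a\ne0\}$. Require each action $i\ge1$ to have frequency at least $1/(m+1)$. The optimal stable control uses all $m+1$ actions.

## 4 Examples

**An example with an unobserved state** Consider a finite controlled Markov chain whose state is never observed. Suppose that its transition matrices $Q_a$ are invertible and have positive rational entries. The distribution $x_t$ of the hidden state, given the past actions, evolves by $x_{t+1}=x_tQ_{a_t}$. These are invertible rational affine contractions of the simplex, and expected costs are linear in $x_t$. Hypothesis 2(b) holds. Every feasible problem with $m$ average constraints and a free distribution of the initial belief therefore has an optimal stable policy that randomizes at no more than $m$ beliefs.

**An example on a torus** Let $M$ be an integer $n\times n$ matrix whose eigenvalues all have modulus greater than one. Let $\mathbb A$ be a set of representatives of $\mathbb Z^n/M\mathbb Z^n$, and put $T_ax=M^{-1}(x+a)$.

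The map sending an action sequence to $x_0 \bmod \mathbb Z^n$ is continuous and intertwines the inverse shift with $M$. Its image is closed and contains all preimages of each of its points, so it is the whole torus. Every $M$-invariant probability measure therefore lifts to a stationary action process.

Theorem 1 shows that the integrals of finitely many real-analytic functions against any invariant probability measure are also attained by one of zero entropy. In particular, no measure of positive entropy uniquely maximizes a real-analytic function. This answers Jenkinson's question for linear expanding maps in every dimension. Zero entropy cannot be improved to periodicity, even for $M=2$ (Bousch 2000).

**An example with a smooth cost** Fix $l\ge2$. Let $\mathbb X=[0,1]$, $\mathbb A=\{0,\dots,l-1\}$, $T_ax=(x+2a)/(2l)$ and $m=0$. The images are disjoint, so along a path the state determines all past actions.

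There is a uniquely ergodic subshift on $l$ symbols with entropy greater than $\log(l-1)$ (Grillenberger 1973). Following a standard device of ergodic optimization, take a $C^\infty$ cost $c\ge0$ that vanishes exactly on the compact set of states coded by this subshift.

The optimal value is zero, and the actions of the Markov path of any optimal stable measure lie in the subshift. Hence $H(a_0|x_0)>\log(l-1)$, and no optimal stable measure has an $(l-1)$-randomized control. Analyticity cannot be replaced by smoothness in either theorem.

**An example with a nonatomic kernel** Let $\mathbb A=[0,1]$ and $\Omega=(\mathbb A\times[0,1])^{\mathbb N}$, with shift $\sigma$ and product Lebesgue measure $\lambda$. Under action $a$, the state $x$ moves to $((a,\xi),x)$, where $\xi$ is uniform on $[0,1]$. This kernel is weakly continuous and nonatomic.

Choose continuous functions $g_1,g_2,\dots$, bounded by $1$ and each depending on finitely many coordinates, such that $\lambda$ is the only probability measure annihilating all of them. Put
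$$c_j(x)=\sup_{N\ge1}N^{-3/4}\Big|\sum_{i=0}^{N-1}g_j(\sigma^ix)\Big|.$$
Each $c_j$ is lower semicontinuous. It is $\lambda$-integrable, since the sixth moment of the sum is $O(N^3)$.

Take $\varepsilon_j>0$ with $\sum_j\varepsilon_j(1+\int c_j\,d\lambda)<\infty$, and let $c=\sum_j\varepsilon_jc_j$ and $\mathbb X=\{c<\infty\}$. A transition raises each $c_j$ by at most $1$, so $\mathbb X$ is invariant. The cost $c$ is inf-compact, and the uniform control started from $\lambda$ has finite average cost. Thus Hypotheses 1 and 2 of González-Hernández and Villarreal (2009) hold, with $m=0$.

Let $\nu$ be an invariant probability measure of a control $\varphi$. Then $\nu$ is shift invariant. The time averages of every $g_j$ tend to zero on $\mathbb X$, so $\nu=\lambda$. The next state records $(x,a)$ and also has law $\lambda$. Hence $\varphi(\cdot|x)$ is uniform on $[0,1]$ for almost every $x$. In this model no finitely randomized control has an invariant probability measure.
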